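\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\begin{document}

\title{Exponential Quantum Memory Advantage for Multi-Pass Anomaly Detection of Sequences by Threshold Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Threshold autoregression divides the sliding windows of a sequence according to the amplitude domain and fits a linear predictor to each part. The anomaly score of an element is its share of the squared prediction error. We study this score for a sequence of $m$ polynomially bounded integers read in repeated passes, assuming that the ridge parameter is at least $1/\kappa$ times the squared norm of the matrix of windows. For any window length $n\le m/2$, we give a quantum algorithm that estimates the scores of all elements and intervals to additive error $\varepsilon$. It uses $\tilde O(\kappa)$ passes, $\tilde O(\varepsilon^{-2})$ qubits and no quantum random access memory. For $m=3n$ and $\kappa=\log^6n$, we prove that a classical algorithm with $p$ passes and $s$ bits needs $ps\ge n^{1-o(1)}$ in the worst case, even to locate an element carrying 90\% of the score. For a sufficiently large constant $\kappa$ the bound is $\tilde\Omega(n^{1/3})$. If the windows are instead divided into a constant number of time intervals, and $\kappa$, $\varepsilon$ and $m/n$ are constant, then polylogarithmic classical memory and passes suffice.
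\end{abstract}
\maketitle

\section{Introduction}

Anomaly detection of sequences looks for the parts of a time series that disagree with the rest of it \cite{survey}. In the unsupervised mode, normal behavior has to be learned from the sequence itself. Some methods first divide the data by time, and others divide them by amplitude. Anomaly Detection using Piecewise Aggregate approximation in the Amplitude Domain (ADPAAD) \cite{ren} is of the second kind. So is threshold autoregression \cite{tong}, combined with the usual practice of flagging large prediction errors \cite{fox}.

The latter method has four parts. (1) Division: subsequences are extracted by a sliding window and sorted by the amplitude of their last element. (2) Fitting: a linear predictor of the next element is fitted to each class. (3) Anomaly score: the squared prediction errors are normalized. (4) Determination: elements or intervals with large scores are reported. The usual implementations store at least one whole window.

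Quantum anomaly detectors have been built from kernel methods \cite{liu} and density estimation \cite{liang}. Guo et al.\ \cite{guo} treated unsupervised detection in sequences and reported a polynomial speedup for ADPAAD. Their algorithm keeps all subsequences in a quantum random access memory (QRAM), and they point out that building one is an open problem. Speedups that rely on such access can also disappear when classical algorithms receive comparable access \cite{tang}. This leaves the question of whether a small quantum computer, which merely reads the sequence, can detect anomalies that no small classical computer can.

Several works prove exponential quantum savings in streaming memory. The first concerned specially designed problems \cite{legall,gkkrw}. Later ones concern directed cuts \cite{kpv}, learning from correlated samples \cite{zhao}, random-order streams \cite{bdj,vor}, entropy \cite{feng} and polynomial intersection \cite{wu}. Ng et al.\ \cite{ng} separate exact quantum and classical agents in sequence classification games. The closest work is that of Montanaro and Shao \cite{ms}, who obtain exponential savings in communication for regression with general matrices. Our setting differs in both directions. The algorithm must apply a dense matrix of windows whose rows it cannot store. The lower bound must work although that matrix, the classes and the targets are all dictated by one scalar sequence.

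In this paper we answer the question positively for threshold autoregression with ridge regularization, in the multi-pass streaming model. When the conditioning parameter $\kappa$ and the inverse accuracy are polylogarithmic, polylogarithmically many qubits and passes give all scores to additive error (Theorem 1). Already for $\kappa=\log^6n$, a classical algorithm with that many passes needs, in the worst case, almost as many bits as the window has elements (Theorem 2). An exponential gap remains for constant $\kappa$, and at those parameters it vanishes when amplitude is replaced by time (Theorem 3). To our knowledge this is the first unconditional exponential quantum advantage for a sliding-window anomaly score. The score shares the amplitude division with ADPAAD, but it is not the ADPAAD distance score.

We borrow the simulation of queries by passes \cite{mont}, the Fourier treatment of Toeplitz systems \cite{wan}, quantum linear solvers and the encoding of circuits as linear systems \cite{hhl,cgj}, and lower bounds for Forrelation \cite{bs,lift,grt,gstw}. The main new steps are a streaming representation of the matrix of windows that loses only logarithms against its operator norm, and an encoding of two-party circuits in the amplitudes of a sequence.

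Section II defines the problem. Section III gives the quantum algorithm, Sec.~IV proves the classical lower bounds, and Sec.~V concludes. The Appendix treats division by time.

\section{Review of Threshold Autoregression}

\subsection{Definitions}

Vectors carry the Euclidean norm and matrices the operator norm. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log m$, and $\iota=\sqrt{-1}$.

\textbf{Definition 1}. Sequence and subsequence: The sequence consists of integers $x(0),\dots,x(m-1)$ of absolute value $m^{O(1)}$. Let $2\le n\le m/2$ and $K=m-n$. For $0\le i<K$, the $i$-th subsequence and its target are
\begin{equation}
X_i=(x(i),\dots,x(i+n-1)),\qquad y_i=x(i+n).
\end{equation}
The $K\times n$ matrix with rows $X_i$ is denoted by $A$. We assume $y\ne0$.

\textbf{Definition 2}. Subsection: The amplitude domain is divided into $q$ given intervals, called subsections. The class $t(i)$ of $X_i$ is the subsection containing its last element. We assume that the subsection of a value can be computed in polylogarithmic time, as it can for equal widths.

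\textbf{Definition 3}. Streaming algorithm: A pass presents $x(0),\dots,x(m-1)$ in this order, as classical data. On each arrival a quantum algorithm applies a circuit that may depend on the element, its position and the classical memory. Memory counts all bits and qubits held. Algorithms must succeed with probability at least $2/3$ on every admissible input.

\subsection{Classical Algorithm}

Fix an integer ridge parameter $0<\lambda\le m^{O(1)}$.

(a) Sort the subsequences into their classes.

(b) For each class $t$, find the vector $w_t$ minimizing
\begin{equation}
\sum_{i:\,t(i)=t}(y_i-\langle w_t,X_i\rangle)^2+\lambda\|w_t\|^2.
\end{equation}

(c) Let $r_i=y_i-\langle w_{t(i)},X_i\rangle$. The anomaly scores of an index $i$ and of an interval $J$ of indices are
\begin{equation}
h_i=\frac{r_i^2}{\|r\|^2},\qquad h(J)=\sum_{i\in J}h_i.
\end{equation}

(d) Report the indices or intervals whose scores exceed a threshold.

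The normal equations give
\begin{equation}\label{res}
r=(I+G/\lambda)^{-1}y,
\end{equation}
where $G_{ik}=\langle X_i,X_k\rangle$ if $t(i)=t(k)$ and $G_{ik}=0$ otherwise. Throughout, we assume that
\begin{equation}\label{cond}
\|A\|^2\le\kappa\lambda
\end{equation}
for a given $\kappa\ge1$. Since $G$ is a direct sum of principal submatrices of $AA^T$, this implies $0\preceq G/\lambda\preceq\kappa I$.

The \emph{scoring problem} is to output a summary from which every $h(J)$ can be computed with additive error at most $\varepsilon\in(0,1)$. We take $\kappa,1/\varepsilon\le m^{O(1)}$. Gradient descent, followed by weighted sampling of the residuals, solves it with $\tilde O(\kappa)$ passes and $\tilde O(qn+\varepsilon^{-2})$ bits.

\section{Quantum Algorithm}

\textbf{Theorem 1}. \emph{Under assumption \eqref{cond}, a quantum streaming algorithm solves the scoring problem with $\tilde O(\kappa)$ passes, $\tilde O(\varepsilon^{-2})$ qubits and bits, and $\tilde O(\varepsilon^{-2})$ gates per element read.}

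The algorithm has four steps. Steps 1 and 2 represent $A$ and $G$, step 3 prepares the state $|r\rangle$, and step 4 measures it.

\subsection{Preliminaries}

Let $M$ be the least power of two with $M\ge m$, and pad vectors and matrices with zeros to dimension $M$. Write $\Pi_J$ for the coordinate projector onto $J$. A \emph{block-encoding} of a matrix is a unitary having it as the block in which all ancillas are zero. Products and convex combinations of a constant number of block-encoded matrices can be block-encoded with one controlled use of each \cite{gslw}.

\textbf{Lemma 3.1} (Linear systems \cite{cgj}). Suppose a Hermitian matrix $H$ with spectrum in $[1/\kappa',1]$ is block-encoded and a circuit prepares $|y\rangle$. A state within distance $\varepsilon$ of the normalization of $H^{-1}|y\rangle$ can be prepared, with flagged success probability at least $1/2$, by $\kappa'\,\mathrm{polylog}(\kappa'M/\varepsilon)$ controlled uses of these circuits and their inverses. The extra qubits, and the extra gates per use, are polylogarithmic when the given circuits have polylogarithmic width.

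\textbf{Lemma 3.2} (Passes as queries, cf.\ \cite{mont}). Let $f$ be an integer-valued function of $O(\log m)$ bits, computable in polylogarithmic time. One pass implements
\begin{equation}
|w\rangle|a\rangle\mapsto|w\rangle\Big|a+\sum_u f(w,u,x(u))\Big\rangle,
\end{equation}
with addition modulo the size of the register. It uses polylogarithmically many qubits and gates per element. The same holds for the inverse and for controlled versions.

\emph{Proof.} Add each term reversibly as $x(u)$ arrives. The additions commute, so a forward pass with $-f$ gives the inverse. A control can be included in $w$. $\square$

For a sequence $g$ on $\mathbb Z_M$, put
\begin{equation}
\hat g(\omega)=\sum_u g(u)e^{-2\pi\iota\omega u/M},\qquad Y[g]_{kj}=g(k+j).
\end{equation}
If $F_{\omega j}=e^{2\pi\iota\omega j/M}/\sqrt M$ is the Fourier transform, then
\begin{equation}\label{diag}
Y[g]=F\,\mathrm{diag}(\hat g)\,F.
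\end{equation}
The matrix $A$ is a submatrix of $Y[x]$, but $\|Y[x]\|$ can exceed $\|A\|$ by a factor of order $\sqrt{m/n}$. The next two lemmas remove this loss.

A \emph{group} is a set of $n$ consecutive rows of $A$. Its \emph{block} is the restriction of $x$ to the $2n-1$ positions that these rows use. For one block, the following is a weak form of a classical consequence of Nehari's theorem \cite{nehari}.

\textbf{Lemma 3.3}. If $x_1,x_2,\dots$ are the blocks of disjoint groups, then for every $\omega$,
\begin{equation}
\Big(\sum_b|\hat x_b(\omega)|^2\Big)^{1/2}=O(\log^2n)\,\|A\|.
\end{equation}

\emph{Proof.} Let group $b$ start at row $k_b$ and form the matrix $A_b$. For a complex unit vector $\beta$ and $0\le u\le2n-2$, set
\[
g(u)=\sum_b\beta_b\,x(k_b+u)\,e^{-2\pi\iota\omega(k_b+u)/M}.
\]
Then $\sum_ug(u)=\sum_b\beta_b\hat x_b(\omega)$, so it suffices to bound this sum. Up to diagonal unitaries, the matrix $H=(g(k+j))_{0\le k,j<n}$ equals $\sum_b\beta'_bA_b$ with $|\beta'_b|=|\beta_b|$. The Cauchy--Schwarz inequality and disjointness give $\|H\|\le\|A\|$.

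For integers $c$ and $w\ge1$ with $-1\le c-w$ and $c+w\le2n-1$, define the tent
\[
\Lambda_{c,w}(u)=\max(0,1-|u-c|/w).
\]
The entries of a contiguous $w\times w$ submatrix of $H$ with top left entry $g(c-w+1)$ add up to $w\sum_u\Lambda_{c,w}(u)g(u)$. Hence $|\sum_u\Lambda_{c,w}(u)g(u)|\le\|H\|$.

On the integers, the indicator of an open interval $(c,c+2^a)$ with $a\ge1$ equals
\[
\Lambda_{c+2^{a-1},2^{a-1}}+\frac12\sum_{l=0}^{a-2}\big(\Lambda_{c+2^l,2^l}+\Lambda_{c+2^a-2^l,2^l}\big).
\]
The binary expansion of $2n$ cuts $(-1,2n-1)$ into $O(\log n)$ such intervals and single points. A single point is a tent with $w=1$. Thus $O(\log^2n)$ tents suffice. $\square$

\textbf{Lemma 3.4}. Using $O(\log^2m)$ random bits, one can write
\begin{equation}\label{dec}
A=\sum_{e=0}^{2}\Delta_e\,Y[g_e]\,\Pi_{[0,n)}.
\end{equation}
Here $\Delta_e$ is diagonal and $g_e(u)=\chi_e(u)x(u)$. The entries of $\Delta_e$ and $\chi_e$ lie in $\{0,\pm1\}$ and are computable from the random bits in polylogarithmic time. With probability at least $0.99$, all $|\hat g_e(\omega)|$ are at most a known number
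\[
\rho=O(\log^{5/2}m)\sqrt{\kappa\lambda}.
\]

\emph{Proof.} Take the groups $[bn,(b+1)n)$ contained in $[0,K)$. Put those with even $b$ in family 0 and those with odd $b$ in family 1. Family 2 consists of the group $[K-n,K)$, to which we assign only the rows not yet covered. Within a family the blocks have disjoint supports.

Give the groups $k$-wise independent uniform signs $\sigma_b$, where $k=\Theta(\log m)$ is even. Let $g_e=\sum\sigma_bx_b$, summed over family $e$. Let $\Delta_e$ equal $\sigma_b$ on the rows assigned to group $b$ of that family, and zero elsewhere. The signs cancel, which proves \eqref{dec}.

Khintchine's inequality gives
\[
\mathbb E|\hat g_e(\omega)|^k\le\Big(k\sum_b|\hat x_b(\omega)|^2\Big)^{k/2}.
\]
Apply Lemma 3.3, assumption \eqref{cond}, Markov's inequality and a union bound over the $3M$ pairs $(e,\omega)$. $\square$

\subsection{Algorithm}

\subsubsection{Block-encode the matrix of subsequences}

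\emph{Step 1.1} Draw the random bits of Lemma 3.4, once for the whole algorithm.

\emph{Step 1.2} Apply $F$ to the index register. Use one pass to compute $|\omega\rangle|0\rangle\mapsto|\omega\rangle|\hat g_e(\omega)\rangle$ by Lemma 3.2, with real and imaginary parts in fixed point.

\emph{Step 1.3} Rotate an ancilla so that its $|0\rangle$ amplitude is $\hat g_e(\omega)/\rho$. Erase $\hat g_e(\omega)$ with a second pass, and apply $F$ again. By \eqref{diag}, this block-encodes $Y[g_e]/\rho$.

\emph{Step 1.4} Block-encode $\Delta_e$ and $\Pi_{[0,n)}$, which needs no pass. Combine the terms of \eqref{dec} to obtain $A/(3\rho)$, and hence $AA^T/(9\rho^2)$.

\subsubsection{Divide the subsequences by amplitude}

\emph{Step 2.1} Implement $T:|i\rangle|0\rangle\mapsto|i\rangle|t(i)\rangle$ in one pass. When $x(u)$ arrives, add the label of its subsection, controlled on $i=u-n+1$.

\emph{Step 2.2} The definition of $G$ gives
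\begin{equation}
G=(I\otimes\langle0|)\,T^\dagger(AA^T\otimes I)\,T\,(I\otimes|0\rangle).
\end{equation}
This block-encodes $G/(9\rho^2)$, with no loss depending on $q$. Take a convex combination with the identity to block-encode
\[
H=\frac{\lambda I+G}{\lambda+9\rho^2}.
\]

\subsubsection{Prepare the residual state}

\emph{Step 3.1} Prepare $|y\rangle=\sum_iy_i|i\rangle/\|y\|$ one index bit at a time \cite{gr}. For each bit, compute the sums of $y_i^2$ over the two halves of the current dyadic interval by Lemma 3.2, rotate accordingly, and erase the sums. Insert the signs of the $y_i$ in the same way.

\emph{Step 3.2} Apply Lemma 3.1 to $H$ with error $\varepsilon/8$. By \eqref{res}, the result approximates $|r\rangle=\sum_ir_i|i\rangle/\|r\|$.

\subsubsection{Read out the anomaly scores}

\emph{Step 4} Run $O(\varepsilon^{-2})$ copies of step 3 during the same passes, and measure those that succeed. The summary is the list of outcomes. The estimate of $h(J)$ is the fraction of outcomes lying in $J$.

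\subsection{Complexity and Error Analysis}

(i) The block-encoding of $H$ takes $O(1)$ passes, and step 3.1 takes $O(\log m)$. Both use the data only through Lemma 3.2, so their controlled inverses have the same cost.

(ii) On the event in Lemma 3.4, the spectrum of $H$ lies in $[1/\kappa',1]$, where
\[
\kappa'=1+9\rho^2/\lambda=O(\kappa\log^5m).
\]
Hence step 3 takes $\tilde O(\kappa)$ passes. Each copy uses polylogarithmically many qubits and gates per element.

(iii) All numbers, and the number of operations, are polynomially bounded. Therefore $O(\log m)$ bits of precision make the total rounding error smaller than any prescribed inverse power of $m$. A successful copy then produces a distribution within total variation distance $\varepsilon/4$ of $(h_i)$.

(iv) With probability at least $0.9$, a constant fraction of the copies succeed and, by the Dvoretzky--Kiefer--Wolfowitz inequality, their empirical distribution function has uniform error at most $\varepsilon/4$. Every interval then has error at most $\varepsilon/4+2(\varepsilon/4)<\varepsilon$. This proves Theorem 1. $\square$

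\section{Classical Lower Bounds}

The \emph{location problem} promises that some index has $h_i\ge0.9$ and asks for that index. A solution of the scoring problem with $\varepsilon=1/4$ solves it.

\textbf{Theorem 2}. \emph{Let $m=3n$, and use the two subsections $x\le0$ and $x>0$. Suppose a classical randomized algorithm solves the location problem on all inputs satisfying \eqref{cond}, with $p$ passes and $s$ bits.}

\emph{(a) If $\kappa=\log^6n$, then $ps\ge n^{1-o(1)}$.}

\emph{(b) If $\kappa$ is a sufficiently large absolute constant, then $ps=\tilde\Omega(n^{1/3})$.}

In both cases Theorem 1 uses polylogarithmically many qubits and passes, and $\tilde O(n)$ gates in total. The exponent in (a) is optimal by Sec.~II\,B. The bounds hold even if the classical algorithm has unlimited time and free random bits.

\subsection{Preliminaries}

Communication protocols are interactive and have public randomness. Let $\mathsf H$ be the normalized Hadamard matrix of order $N_0$, a power of two. The $k$-fold Forrelation \cite{aa} of $z^1,\dots,z^k\in\{\pm1\}^{N_0}$ is
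\[
\Phi=\langle0|\mathsf H\,\mathrm{diag}(z^k)\,\mathsf H\cdots\mathsf H\,\mathrm{diag}(z^1)\,\mathsf H|0\rangle.
\]

\textbf{Lemma 4.1} (Lifted Forrelation \cite{bs,lift}). Fix $k\ge2$ and $\gamma=2^{-5k}$. For each of the $kN_0$ signs, let Alice and Bob hold strings $a$ and $b$ of a suitable length $\Theta(\log N_0)$, the sign being $(-1)^{\langle a,b\rangle}$. Distinguishing $\Phi\ge\gamma$ from $|\Phi|\le\gamma/2$ with error $1/3$ requires $\Omega_k(N_0^{1-1/k}/\mathrm{polylog}\,N_0)$ bits of communication.

For a protocol on two strings in $\{\pm1\}^{2N}$, let $f(z)$ be its acceptance probability on a uniformly random pair of inputs with entrywise product $z$. The function $f$, extended multilinearly, is called its \emph{XOR-fiber}.

\textbf{Lemma 4.2} (Second-level Fourier growth \cite{gstw}). The XOR-fiber of a protocol communicating at most $d$ bits satisfies
\[
\sum_{j<k}|\partial_j\partial_kf(0)|\le d^{3/2}\,\mathrm{polylog}\,N.
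\]

\subsection{Encoding a Circuit in a Sequence}

A \emph{pattern} is a real function $c$ on the integers $|u|<N$ such that $|\sum_uc(u)e^{\iota\omega u}|\le2$ for all real $\omega$. Write $\delta_u$ for the unit mass at $u$.

A \emph{two-party circuit} is a list of real $N\times N$ matrices $U_1,\dots,U_D$ of norm at most 1, indexed from zero. Each matrix has a public owner, Alice or Bob, and a public list of three patterns, which may repeat. For each column $j$ the owner privately chooses one listed pattern $c$, and then $U_l(j',j)=c(j'-j)$. The \emph{amplitude} of the circuit is
\[
\alpha=e_0^TU_D\cdots U_1e_0.
\]

\textbf{Lemma 4.3}. Let $n\ge22ND^2$ and $1/n\le\theta\le1/10$. There is $\kappa=O(D^5/\theta^3)$ with the following property. A $p$-pass, $s$-bit algorithm for the location problem of Theorem 2 with this $\kappa$ gives a protocol of $O(Dps)$ bits that distinguishes $|\alpha|\ge10\theta$ from $|\alpha|\le\theta/10$.

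\emph{Proof.} We first construct a real sequence and prescribe its two classes. At the end we perturb it so that the amplitudes produce exactly these classes.

(i) \emph{The sequence.} Put
\begin{gather*}
P=3D+1,\quad L=2N(D+1),\quad i_0=(P+1)L,\\
i_1=PL,\quad\eta=\frac1{10\sqrt D},\quad W=100(3P+1).
\end{gather*}
Note that $i_0\le n-2$. For $1\le a\le P$ and $0\le l\le D$, the \emph{slot} $(a,l)$ consists of the positions $aL+2Nl+u$ with $|u|<N$. The slots are disjoint and lie between $0$ and $i_0$.

Assign three of the numbers $a\le3D$ to each level $l=0,\dots,D-1$, one for each listed pattern of $U_{l+1}$. If $a$ has level $l$ and pattern $c$, write $\delta_0$ in slot $(a,l)$ and $-c$ in slot $(a,l+1)$. Write $\eta\theta\delta_0$ in slot $(P,D)$. Finally set
\[
x(i_0)=-\eta,\qquad x(i_0+n)=W,
\]
and let all other elements be zero. This sequence is public, and its target vector is $y=We_{i_0}$.

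Without the element $W$, its Fourier transform is bounded by $3P+1$. By \eqref{diag}, so is the norm of every submatrix of $A$ that avoids this element, and $\|A\|\le1.01W$.

(ii) \emph{The classes.} Call column $2Nl+j$ of $A$ the column $(l,j)$, for $0\le j<N$. The \emph{active} columns are those with $0\le l<D$, together with $(D,0)$. The upper class consists of the following rows.

First, it contains $X_{i_0}=-\eta e_0$.

Second, for each $l<D$ and $0\le j<N$, it contains $X_{aL-j}$, where $a$ has level $l$ and the pattern chosen for column $j$ of $U_{l+1}$. The entry of this row in column $(l',j')$ is the value of slot $(a,l')$ at $j'-j$. On active columns it therefore has $1$ at $(l,j)$, $-U_{l+1}(j',j)$ at $(l+1,j')$, and zero elsewhere. The class also contains $X_{i_1}$, whose only nonzero active entry is $\eta\theta$ at $(D,0)$.

Third, for each inactive column $k$, it contains $X_{i_0+n-k}=We_k$.

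All other rows form the lower class. Their targets, and hence their residuals, are zero. With the active columns listed first, the upper class is the $(n+1)\times n$ matrix
\begin{equation}
R=\begin{pmatrix}-\eta e_0^T&0\\ Z&E\\ 0&WI\end{pmatrix},\qquad\|E\|\le\frac W{100}.
\end{equation}

(iii) \emph{The singular values.} Divide the last row of the square matrix $Z$ by $\eta\theta$. The transpose of the result is $I-S$, where $S$ maps level $l$ to level $l+1$ by $U_{l+1}$, restricted to active coordinates. Since $\|S\|\le1$ and $S^{D+1}=0$, we get $\|Z^{-1}\|\le(D+1)/(\eta\theta)$.

The last $n$ rows of $R$ thus form an invertible matrix. Its inverse has norm at most
\[
1.01\|Z^{-1}\|+\frac1W\le\frac1\tau,\qquad\tau=\frac{\eta\theta}{2(D+1)}.
\]
So $RR^T$ has a one-dimensional kernel, and its other eigenvalues are at least $\tau^2$.

(iv) \emph{The residual.} Solving $R^Tv=0$ level by level gives $v=(1,\phi,-E^T\phi/W)$, where
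\begin{equation}
\phi_l=\eta\,U_l\cdots U_1e_0\quad(0\le l<D),\qquad\phi_D=\frac\alpha\theta.
\end{equation}
In particular $v_{i_0}=1$, $v_{i_1}=\alpha/\theta$, and
\[
\|v\|^2\le1+1.0001\Big(0.01+\frac{\alpha^2}{\theta^2}\Big)\le\frac4{\theta^2}.
\]
If $|\alpha|\le\theta/10$, then $i_0$ carries at least $0.97$ of $\|v\|^2$. If $|\alpha|\ge10\theta$, then $i_1$ does.

Choose a power of two $\lambda$ between $\tau^2\theta/2000$ and $\tau^2\theta/1000$. The projection of $e_{i_0}$ onto the kernel is $v/\|v\|^2$, so \eqref{res} gives
\begin{equation}\label{near}
\Big\|\frac rW-\frac v{\|v\|^2}\Big\|\le\frac\lambda{\tau^2}\le\frac{0.002}{\|v\|}.
\end{equation}

(v) \emph{Realizing the classes.} Multiply the sequence by a power of two $\Gamma$, round it to integers, and replace $\lambda$ by $\Gamma^2\lambda$. Every subsequence ends after position $i_0$. Its last element is therefore zero, except for $X_{i_0+1}$, which ends in $\Gamma W$. That row is in the upper class because column $n-1$ is inactive. For every other row of the upper class, change its last element from $0$ to $1$. The two subsections now give exactly the prescribed classes.

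After undoing the scaling, each element has moved by at most $1/\Gamma$. Thus $A$ and $y$ have moved by at most $m/\Gamma$ in norm, and $G$ by $O(Wm/\Gamma)$. For positive semidefinite $G$ and $G'$,
\[
\|(I+G/\lambda)^{-1}-(I+G'/\lambda)^{-1}\|\le\|G-G'\|/\lambda.
\]
A sufficiently large $\Gamma=n^{O(1)}$ therefore makes $\Gamma^2\lambda$ an integer and preserves \eqref{near} with $0.004$ in place of $0.002$. The dominant index has score at least
\[
\Big(\frac{\sqrt{0.97}-0.004}{1.004}\Big)^2>0.9.
\]
Assumption \eqref{cond} holds with $\kappa=4W^2/\lambda=O(D^5/\theta^3)$.

(vi) \emph{The protocol.} The only private elements are the last elements of the rows $aL-j$. For each $a$ they form one contiguous stretch, known to one party. Alice and Bob simulate the algorithm and hand over its memory at most $P$ times per pass. Its answer, $i_0$ or $i_1$, decides between the two cases. $\square$

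\subsection{Proof of Theorem 2}

(a) Fix $k$. We express the problem of Lemma 4.1 as a two-party circuit with one ancilla bit, so that $N=2N_0$.

A Hadamard gate on bit $l$ uses the patterns $(\delta_0+\delta_{2^l})/\sqrt2$ and $(\delta_{-2^l}-\delta_0)/\sqrt2$, chosen by that bit of the column index. Each term of the inner product takes three matrices. Alice flips the ancilla if her bit for the current index is 1, using the patterns $\delta_0$ and $\delta_{\pm N_0}$. Bob changes the sign if both the ancilla and his bit are 1, using $\pm\delta_0$. Alice then undoes her flip.

This circuit has amplitude $\Phi$. Repeat it seven times, with the projector onto $e_0$ between repetitions. The projector uses the patterns $\delta_0$ and $0$. We obtain $\alpha=\Phi^7$ with $D=O_k(\log N)$. For $\theta=\gamma^7/10$, the two cases of Lemma 4.1 give $|\alpha|\ge10\theta$ and $|\alpha|\le\gamma^7/128<\theta/10$.

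Take $N$ as large as Lemma 4.3 allows, so that $N=\Omega_k(n/\log^2n)$. The required $\kappa$ is $O_k(\log^5n)$, which is below $\log^6n$ for large $n$. The two lemmas give
\[
ps=\Omega_k\big(n^{1-1/k}/\mathrm{polylog}\,n\big).
\]
Since $k$ is arbitrary, (a) follows.

(b) We now need constant depth, so we replace $\mathsf H$ by a single convolution. The analysis adapts the method of Refs.~\cite{grt,bs}.

Let $N$ be a power of two. The Rudin--Shapiro sequence of $2N$ signs has Fourier transform bounded by $2\sqrt N$ \cite{rudin}. Index it by $-N\le u<N$, divide it by $2\sqrt N$, and call the result $c$. Its restriction to $|u|<N$ is a pattern. The matrix $U(j',j)=c(j'-j)$ has norm at most 1 and entries $\pm1/(2\sqrt N)$.

Let Alice hold $a,a'\in\{\pm1\}^N$ and Bob hold $b,b'\in\{\pm1\}^N$. Write $z=ab$ and $z'=a'b'$ for the entrywise products. Let $\sigma$ and $\sigma'$ be the signs of the first column and the first row of $U$. The circuit
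\[
U,\ \mathrm{diag}(\sigma a),\ \mathrm{diag}(b),\ U,\ \mathrm{diag}(b'),\ \mathrm{diag}(\sigma'a'),\ U
\]
has $D=7$ and $\alpha=z'^TUz/(4N)$.

Apply Lemma 4.3 with $\theta=0.0002$ and $N=\Theta(n)$. Then $\kappa$ is constant. By repetition we get a protocol of $d=O(ps)$ bits with error at most $0.001$, which accepts when $|\alpha|\ge10\theta$ and rejects when $|\alpha|\le\theta/10$. Let $f$ be its XOR-fiber.

For $0\le\xi\le1$, let $g,g'$ be jointly Gaussian standard vectors with $\mathbb E[g'g^T]=\xi U$. Given them, draw independent signs $z_j$ and $z'_j$ with means $\frac12\sin g_j$ and $\frac12\sin g'_j$. Write $\mathbb E_\xi$ for the resulting expectation.

At $\xi=0$ the signs are uniform, so $\mathbb E_0\alpha^2=1/(64N)$ and $\mathbb E_0f\le0.001+o(1)$. For standard Gaussians with correlation $w$, the product of their sines has mean $e^{-1}\sinh w$. Since $w\sinh w\ge w^2$,
\[
\mathbb E_1\alpha\ge\frac1{16eN}\sum_{j,j'}U(j',j)^2=\frac1{64e}>0.005.
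\]
As $|\alpha|\le1$, we have $\alpha\ge0.002=10\theta$ with probability at least $0.003$. Hence, for large $N$,
\begin{equation}\label{gap}
\mathbb E_1f-\mathbb E_0f\ge0.001.
\end{equation}

Now fix $\mu\in[-\frac12,\frac12]^{2N}$. Independently leave each coordinate $j$ free with probability $1/2$, and otherwise fix it to a sign of mean $2\mu_j$. The average of the restrictions of $f$ is $u\mapsto f(\mu+u/2)$. This is again the XOR-fiber of a $d$-bit protocol, because the parties can sample the fixed coordinates publicly. Lemma 4.2 gives
\[
\sum_{j<k}|\partial_j\partial_kf(\mu)|\le d^{3/2}\,\mathrm{polylog}\,N.
\]
By multilinearity, $\mathbb E_\xi f=\mathbb E f(\mu)$ with $\mu=\frac12(\sin g,\sin g')$. Gaussian integration by parts yields
\[
\frac{\mathrm d}{\mathrm d\xi}\mathbb E_\xi f=\frac14\sum_{j,j'}U(j',j)\,\mathbb E\big[\cos g_j\cos g'_{j'}\,\partial_j\partial_{N+j'}f(\mu)\big].
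\]
The right side has absolute value at most $d^{3/2}\,\mathrm{polylog}\,N/\sqrt N$. Integrating over $\xi$ and comparing with \eqref{gap} gives $d=\tilde\Omega(N^{1/3})$. $\square$

\section{Conclusion}

For polylogarithmic $\kappa$, a quantum computer of polylogarithmic size can locate the dominant anomaly of a regularized threshold autoregression with nearly linear total work and no QRAM. For $\kappa=\log^6n$, a classical streaming algorithm with polylogarithmic memory needs almost linearly many passes in the worst case. Table~I compares the two ways of dividing the subsequences at constant $\kappa$. In that regime the exponential advantage depends on the amplitude domain.

\begin{table}[htbp]
\caption{Passes times memory for the scoring problem with $m=3n$, two classes, $\varepsilon=1/4$ and a large constant $\kappa$.}
\begin{tabular}{lll}
\hline\hline
division & algorithm & cost\\ \hline
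amplitude & quantum & $\mathrm{polylog}\,n$ (Theorem 1)\\
amplitude & classical & $\tilde\Omega(n^{1/3})$ (Theorem 2)\\
time & classical & $\mathrm{polylog}\,n$ (Theorem 3)\\ \hline\hline
\end{tabular}
\end{table}

The results have three limits. The algorithm reads the sequence more than once. Its error is additive, so it resolves only anomalies carrying a share of order $\varepsilon$ or more. The hard sequences are constructed, and it remains open whether the advantage persists for typical samples of a stationary process.

\appendix
\section{Detailed analysis of division in the time domain}

\textbf{Theorem 3}. \emph{Fix $q$, $\kappa$, $\varepsilon$ and an upper bound on $m/n$. Suppose that the classes are $q$ given intervals of indices and that \eqref{cond} holds. Then a classical randomized algorithm solves the scoring problem with $O(\log m)$ passes and $\mathrm{polylog}\,m$ bits. The power of the logarithm depends on the fixed parameters.}

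\emph{Proof.} We use length-squared sampling, as in Ref.~\cite{tang}, in the Fourier basis.

(i) By \eqref{res}, $\|r\|\ge\|y\|/(1+\kappa)$. It therefore suffices to estimate $\|\Pi_Jr\|^2$ for all intervals $J$ with error $\varepsilon\|y\|^2/(4(1+\kappa)^2)$. At the cost of half this error, replace $(1+u)^{-1}$ on $[0,\kappa]$ by a polynomial $Q$ of constant degree. We must then estimate
\[
y^TQ(G/\lambda)\,\Pi_J\,Q(G/\lambda)\,y.
\]
The proof of Lemma 3.4 now has $O(1)$ groups, and $A=\sum_b\Pi_{J_b}Y[x_b]\Pi_{[0,n)}$, where $J_b$ is the interval of rows assigned to group $b$. Also $G=\sum_t\Pi_{S_t}AA^T\Pi_{S_t}$, where the classes $S_t$ are intervals. Our quantity is thus a fixed linear combination of $O(1)$ terms $y^TVy$. Each $V$ is a product of $O(1)$ interval projectors and matrices $Y[x_b]/\sqrt\lambda$. By Lemma 3.3, the latter have norm $O(\log^2m)$.

(ii) For $-M/2<\nu\le M/2$, let $E_\nu=\mathrm{diag}(e^{2\pi\iota\nu j/M})$. Summing a geometric series shows that every interval projector satisfies
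\[
\Pi_J=\sum_\nu\gamma_J(\nu)E_\nu,\qquad|\gamma_J(\nu)|\le\frac1{1+|\nu|}.
\]
For each projector in $V$, independently draw $\nu$ with probability $p_\nu$ proportional to $1/(1+|\nu|)$, and substitute $\gamma_J(\nu)E_\nu/p_\nu$. The resulting product $V'$ has expectation $V$, and each substitute has norm $O(\log m)$.

Let $f_\omega$ be the columns of $F$. We have $E_\nu f_\omega=f_{\omega+\nu}$ and $Y[x_b]f_\omega=\hat x_b(-\omega)f_{-\omega}$. Hence $V'f_\omega=w(\omega)f_{\pi(\omega)}$ for a known permutation $\pi$, with $|w(\omega)|\le\mathrm{polylog}\,m$. Writing $\tilde y(\omega)=f_\omega^\dagger y$, we get
\[
y^TV'y=\sum_\omega w(\omega)\,\tilde y(\omega)\,\overline{\tilde y(\pi(\omega))}.
\]
Suppose $\omega$ is drawn with a known probability that is $\Omega(|\tilde y(\omega)|^2/\|y\|^2)$. Its summand, divided by that probability, is an unbiased estimate of $y^TVy$. Since $\pi$ is a permutation, the second moment is at most $\|y\|^4\,\mathrm{polylog}\,m$.

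(iii) To draw $\omega$, give it the weight $|\tilde y(\omega)|^2+\|y\|^2/M$. Because $\tilde y$ is linear in the stream, the sketch of Ref.~\cite{ams} estimates the weight of any dyadic set of frequencies within a factor $1\pm1/\log_2M$ in one pass and polylogarithmic space. Fix its seeds in advance, with enough repetitions that all $O(M)$ such estimates are accurate with probability $0.99$.

Descend the dyadic tree, choosing each half in proportion to its estimated weight. This takes $O(\log m)$ passes. The probability of the leaf reached is the known product of the branching probabilities. It is at least a constant times that leaf's share of the total weight $2\|y\|^2$. In particular it is $\Omega(1/M)$, so $O(\log m)$ bits of precision suffice.

(iv) Draw polylogarithmically many samples in parallel. One further pass computes the $O(1)$ Fourier coefficients that each sample needs. These data do not depend on $J$, which enters only through the known numbers $\gamma_J(\nu)$. They form the summary. A median of means of the real parts, with a union bound over the $O(m^2)$ intervals, gives all the required estimates. $\square$

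\begin{thebibliography}{99}
\bibitem{survey} V. Chandola, A. Banerjee, V. Kumar, Anomaly detection: A survey, ACM Comput. Surv. 41, 15 (2009).
\bibitem{ren} H. Ren, X. Liao, Z. Li, A. Al-Ahmari, Anomaly detection using piecewise aggregate approximation in the amplitude domain, Appl. Intell. 48, 1097 (2018).
\bibitem{tong} H. Tong, K. S. Lim, Threshold autoregression, limit cycles and cyclical data, J. R. Stat. Soc. B 42, 245 (1980).
\bibitem{fox} A. J. Fox, Outliers in time series, J. R. Stat. Soc. B 34, 350 (1972).
\bibitem{liu} N. Liu, P. Rebentrost, Quantum machine learning for quantum anomaly detection, Phys. Rev. A 97, 042315 (2018).
\bibitem{liang} J.-M. Liang, S.-Q. Shen, M. Li, L. Li, Quantum anomaly detection with density estimation and multivariate Gaussian distribution, Phys. Rev. A 99, 052310 (2019).
\bibitem{guo} M.-C. Guo et al., Quantum algorithm for anomaly detection of sequences, arXiv:2209.08594.
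\bibitem{tang} E. Tang, A quantum-inspired classical algorithm for recommendation systems, STOC (2019).
\bibitem{legall} F. Le Gall, Exponential separation of quantum and classical online space complexity, SPAA (2006).
\bibitem{gkkrw} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf, Exponential separations for one-way quantum communication complexity, with applications to cryptography, STOC (2007).
\bibitem{kpv} J. Kallaugher, O. Parekh, N. Voronova, Exponential quantum space advantage for approximating maximum directed cut in the streaming model, STOC (2024).
\bibitem{zhao} H. Zhao et al., Exponential quantum advantage in processing massive classical data, preprint (2026).
\bibitem{bdj} A. Bouland, M. Ding, S. Jain, Exponential quantum space advantage in random data streams, arXiv:2610.03645.
\bibitem{vor} N. Voronova, Four ways to stream: Exponential separations from random order and quantum memory, arXiv:2610.06727.
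\bibitem{feng} W. Feng, Y. Xu, L. Li, G. Guo, S. Lin, Exponential quantum space advantage for Shannon entropy estimation in data streams, arXiv:2604.18014.
\bibitem{wu} K. Wu, G. Yang, Exponential quantum advantages for decoded quantum interferometry in the streaming setting, arXiv:2610.01902.
\bibitem{ng} K. K. Ng, H. J. Li, M. Gu, J. Thompson, Single-shot online sequence classification with unbounded quantum memory advantage, arXiv:2608.23669.
\bibitem{ms} A. Montanaro, C. Shao, Quantum communication complexity of linear regression, arXiv:2210.01601.
\bibitem{mont} A. Montanaro, The quantum complexity of approximating the frequency moments, Quantum Inf. Comput. 16, 1169 (2016).
\bibitem{wan} L.-C. Wan et al., Asymptotic quantum algorithm for the Toeplitz systems, Phys. Rev. A 97, 062322 (2018).
\bibitem{hhl} A. W. Harrow, A. Hassidim, S. Lloyd, Quantum algorithm for linear systems of equations, Phys. Rev. Lett. 103, 150502 (2009).
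\bibitem{cgj} S. Chakraborty, A. Gily\'en, S. Jeffery, The power of block-encoded matrix powers, ICALP (2019).
\bibitem{bs} N. Bansal, M. Sinha, $k$-Forrelation optimally separates quantum and classical query complexity, STOC (2021).
\bibitem{lift} A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, T. Pitassi, Query-to-communication lifting using low-discrepancy gadgets, SIAM J. Comput. 50, 171 (2021).
\bibitem{grt} U. Girish, R. Raz, A. Tal, Quantum versus randomized communication complexity, with efficient players, ITCS (2021).
\bibitem{gstw} U. Girish, M. Sinha, A. Tal, K. Wu, Fourier growth of communication protocols for XOR functions, FOCS (2023).
\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low, N. Wiebe, Quantum singular value transformation and beyond, STOC (2019).
\bibitem{nehari} Z. Nehari, On bounded bilinear forms, Ann. Math. 65, 153 (1957).
\bibitem{gr} L. Grover, T. Rudolph, Creating superpositions that correspond to efficiently integrable probability distributions, arXiv:quant-ph/0208112.
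\bibitem{aa} S. Aaronson, A. Ambainis, Forrelation: A problem that optimally separates quantum from classical computing, STOC (2015).
\bibitem{rudin} W. Rudin, Some theorems on Fourier coefficients, Proc. Am. Math. Soc. 10, 855 (1959).
\bibitem{ams} N. Alon, Y. Matias, M. Szegedy, The space complexity of approximating the frequency moments, J. Comput. Syst. Sci. 58, 137 (1999).
\end{thebibliography}
\end{document}
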